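# Exceptional Families, Zero Sets and the Limits of the Alternative for Implicit Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a continuous mapping $g:\mathbf R^n\to\mathbf R^n$ *admissible* if, for every continuous $f$, the implicit complementarity problem for $(f,g)$ on $\mathbf R^n_+$ has a solution or an exceptional family of elements. Isac, Bulavski and Kalashnikov proved that $g$ is admissible if it has a single zero and is a homeomorphism near that zero. We prove a dichotomy for $n\ge3$. Among the mappings with a prescribed zero set $Z$, the admissible ones form a relatively closed set if $\partial Z$ is bounded, and a complete coanalytic set otherwise. Hence no Borel hypothesis on $g$ is necessary and sufficient, even for smooth mappings with isolated zeros. For bounded $Z$ and $n\ge2$ we give an exact criterion in terms of the topological degree. Testing it is PSPACE-hard for piecewise linear mappings with a single zero, when $n$ is part of the input.

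**Key words:** Exceptional family of elements, implicit complementarity problem, topological degree, coanalytic set

## 1. Introduction

Many existence theorems in complementarity theory rest on an alternative: the problem is solvable, or there is an unbounded family of points of a special kind. Such families were used by Smith [13] and were developed by Isac, Bulavski and Kalashnikov [6]. Classes of functions without them are studied in [7].

The implicit problem involves two mappings $f$ and $g$. In [6, Theorem 7] the alternative is proved for every continuous $f$, provided that $g$ has exactly one zero and maps a neighborhood of it homeomorphically onto a neighborhood of the origin. Related alternatives were obtained for nonlinear projection equations [14], through the Leray–Schauder alternative [8] and through the Skrypnik degree [1]. Polynomial data are considered in [10]. These works give sufficient conditions. We know of no published necessary and sufficient condition on $g$, and of no published lower bound for the complexity of such a condition.

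In this paper we ask how far the hypothesis on $g$ can be weakened, keeping the cone $\mathbf R^n_+$ and the definition of exceptional family used in [6].

If $n\ge 2$ and the zero set of $g$ is bounded, the degree gives an exact condition, provided that it is computed separately on each component of the strictly feasible set (Theorem 4). In variable dimension this condition is PSPACE-hard to test, even for piecewise linear $g$ with one zero (Theorem 5).

Our main result, Theorem 6, shows that conditions of this kind stop there. Let $n\ge3$, and let $Z$ be any closed set with unbounded boundary, for instance a sequence tending to infinity. The mappings with zero set $Z$ for which the alternative holds for all $f$ form a complete coanalytic set. Consequently, every sufficient condition asserting the existence of points, compact sets or homotopies with Borel properties misses some smooth mapping for which the alternative is true.

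If the zero set is not prescribed, the class is complete coanalytic also for $n=2$ (Theorem 7). For $n=1$ it is Borel.

The central construction is a local pattern for $g$, attached to one of its zeros. Repeated at small scales, it excludes a single direction of the negative part of $f$ at that zero, while arbitrarily close directions remain possible. Countably many such patterns can be attached to the same zero.

## 2. Preliminaries

The space $\mathbf R^n$ is ordered by $\mathbf R^n_+$. We write $y^+=y\vee0$, $y^-=(-y)\vee0$ and $e=(1,\dots,1)$. The open ball of radius $R$ about the origin is $B_R$, and its boundary is $S_R$.

Let $\mathcal C$ be the Polish space of continuous mappings $\mathbf R^n\to\mathbf R^n$, with locally uniform convergence. For $f,g\in\mathcal C$ we consider

$$ICP(f,g):\quad\text{find }x\in\mathbf R^n\text{ such that } g(x)\ge0,\ \ f(x)\ge0,\ \ \langle f(x),g(x)\rangle=0 .$$

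The unknown ranges over $\mathbf R^n$, as in the proof of [6, Theorem 7]. For a closed set $Z$ we put
$$\mathcal C_Z=\{g\in\mathcal C\mid g^{-1}(0)=Z\}.$$
This is a $G_\delta$ subset of $\mathcal C$.

We use the standard properties of the topological degree [11], and the following converse of the existence property.

**THEOREM 1** (Hopf; see [4, Chapter 5]). *Let $n\ge2$ and let $\Omega\subset\mathbf R^n$ be bounded, open and connected, with smooth boundary. Let $h:\bar\Omega\to\mathbf R^n$ be continuous, with $0\notin h(\partial\Omega)$ and $\deg(h,\Omega,0)=0$. Then $h|_{\partial\Omega}$ has a continuous extension to $\bar\Omega$ without zeros.*

A subset of a Polish space $X$ is *analytic* if it is the projection of a Borel subset of $X\times Y$, with $Y$ Polish. It is *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic subset of a Polish space is its preimage under a Borel mapping. A complete coanalytic set is not analytic, and hence is not Borel [9].

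Let $\mathcal K$ be the space of nonempty compact subsets of $[0,1]$, with the Hausdorff metric.

**THEOREM 2** (Hurewicz [5]; see [9, Sections 27 and 33]). *The sets $\{P\in\mathcal K\mid P\subset\mathbf Q\}$ and $\{P\in\mathcal K\mid P\text{ is countable}\}$ are complete coanalytic.*

The next result is needed only for $n=2$.

**THEOREM 3** (Michael [12]). *Let $F$ assign a nonempty closed subset of $[0,1]$ to each point of the Cantor set. If $\{c\mid F(c)\cap O\ne\emptyset\}$ is open for every open $O$, then $F$ has a continuous selection.*

## 3. Exceptional Families

**DEFINITION 1.** A point $x$ is an *exceptional element* for $(f,g)$ if
$$f(x)^-=\mu\,g(x)\quad\text{for some }\mu>0.\tag{1}$$
The couple has an *exceptional family of elements* if its exceptional elements form an unbounded set.

Relation (1) says that $g(x)\ge0$, that $f_i(x)=-\mu g_i(x)$ when $g_i(x)>0$, and that $f_i(x)\ge0$ when $g_i(x)=0$. Thus Definition 1 agrees with [6, Definition 5].

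**DEFINITION 2.** A mapping $g\in\mathcal C$ is *admissible* if, for every $f\in\mathcal C$, the problem $ICP(f,g)$ has a solution or $(f,g)$ has an exceptional family. The set of admissible mappings is denoted by $\mathcal A$.

**PROPOSITION 1.** *The set $\mathcal A$ is coanalytic.*

*Proof.* By compactness, the couples $(f,g)$ with no solution in $\bar B_N$ form an open subset of $\mathcal C\times\mathcal C$. So do the couples for which (1) fails whenever $R\le\|x\|\le N$ and $1/N\le\mu\le N$. Intersecting over the integers $N$ and taking the union over the integers $R$, we see that the couples with neither a solution nor an exceptional family form a Borel set. Its projection is $\mathcal C\setminus\mathcal A$. ∎

**EXAMPLE.** Let $n=1$ and $U=\{g>0\}$. Then $g$ is admissible if and only if $U$ is unbounded and $U\ne\mathbf R$. In particular, $\mathcal A$ is Borel.

Indeed, $f=-1$ is a counterexample if $U$ is bounded, and $f=1$ is one if $U=\mathbf R$. In the remaining case, every component of $U$ has a zero of $g$ as an endpoint. If there is no solution, then $f<0$ at these zeros and $f\ne0$ on $U$. Hence $f<0$ on $U$, and all points of $U$ are exceptional.

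From now on $n\ge2$ and $d=n-1$. Put
$$\Delta=\{y\ge0\mid\langle e,y\rangle=1\},\qquad p_f(x)=\frac{f(x)^-}{\langle e,f(x)^-\rangle}\in\Delta .$$
The mapping $p_f$ is defined and continuous on the open set where $f^-\ne0$. We shall use three immediate facts.

* **(F1)** If $ICP(f,g)$ has no solution, then $p_f$ is defined near every zero of $g$.
* **(F2)** If $g(x)$ is a positive multiple of $y\in\Delta$, then $x$ is exceptional if and only if $p_f(x)=y$.
* **(F3)** If $p:\mathbf R^n\to\Delta$ is continuous and $f=-p$, then $p_f=p$, the problem $ICP(f,g)$ has no solution, and no zero of $g$ is exceptional.

We now describe two local patterns for $g$. The first produces an exceptional element whenever $p_f$ stays in a given simplex.

**PROPOSITION 2.** *For every $d$-simplex $D\subset\Delta$ there is a smooth mapping $h_D:\mathbf R^n\to D$ such that every continuous $p:\bar B_1\to D$ coincides with $h_D$ at some point.*

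*Proof.* Let $v_1,\dots,v_n$ be the vertices of $D$, and write $u_*=1-u_1-\dots-u_d$. Put
$$h_D(u)=\frac{u_1^2v_1+\dots+u_d^2v_d+u_*^2v_n}{u_1^2+\dots+u_d^2+u_*^2},\qquad 
\sigma\Big(\sum_{i=1}^n\lambda_iv_i\Big)=\frac{(\sqrt{\lambda_1},\dots,\sqrt{\lambda_d},0)}{\sum_{i=1}^n\sqrt{\lambda_i}} .$$
Then $\sigma:D\to\bar B_1$ is continuous and $h_D\circ\sigma$ is the identity. By Brouwer's theorem $p\circ\sigma$ has a fixed point $y$. At $\sigma(y)$ we have $p=y=h_D$. ∎

The second pattern requires $n\ge3$. Write the points of $\mathbf R^n$ with positive first coordinate as $(\rho,\rho w)$, with $\rho>0$ and $w\in\mathbf R^d$. Consider the pyramids
$$G_r=\{(\rho,\rho w)\mid0\le\rho\le r,\ \|w\|_\infty\le r\}.$$
Let $B^d$ be the closed unit ball of $\mathbf R^d$, let $S^{d-1}$ be its boundary, and put $b=(0,\dots,0,1)\in\mathbf R^d$.

**PROPOSITION 3.** *Let $n\ge3$. There are smooth mappings $\Theta:\{\rho>0\}\to B^d$ and $\Theta':\{\rho>0\}\to S^{d-1}$ with the following properties.*

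*(i) $\Theta=\Theta'=b$ outside $G_1$, and $\Theta=\Theta'$ for $\rho\le1/2$.*

*(ii) Every continuous $p:G_1\to\mathbf R^d$ with $p(0)=0$ and with last coordinate $p_d<1$ coincides with $\Theta$ at some point of $G_1\setminus\{0\}$.*

*Proof.* Choose a smooth $\gamma:\mathbf R^{d-1}\to S^{d-1}$ which equals $b$ outside $(0,1)^{d-1}$ and has degree one as a mapping of the cube with its boundary collapsed. Choose a smooth $\chi:\mathbf R\to[0,1]$ with $\chi=1$ for $\rho\le1/2$ and $\chi=0$ for $\rho\ge1$. Define
$$\Theta=b+\chi(\rho)\big[\gamma(w_1^2+w_2^2,\,w_3,\dots,w_d)-b\big],$$
$$\Theta'=\gamma\big(w_1^2+w_2^2+1-\chi(\rho),\,w_3,\dots,w_d\big).$$
Both mappings equal $b$ when $\rho\ge1$ or $\|w\|_\infty\ge1$, and they agree when $\chi=1$. This proves (i).

For $(\rho,v)\in[0,1]\times[0,1]^{d-1}$ put
$$x(\rho,v)=\rho\,(1,\sqrt{v_1},0,v_2,\dots,v_{d-1})\in G_1,\qquad\Phi(\rho,v)=b+\chi(\rho)[\gamma(v)-b].$$
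Then $\Theta(x(\rho,v))=\Phi(\rho,v)$ for $\rho>0$. The mapping $\Phi$ equals $\gamma$ on the face $\rho=0$ and equals $b$ on the other faces. Hence $\deg(\Phi,(0,1)^d,0)=\pm1$.

Consider the homotopy $\Phi(\rho,v)-t\,p(x(\rho,v))$, $0\le t\le1$. On the face $\rho=0$ it equals $\gamma(v)\ne0$. On the other faces its last coordinate is $1-tp_d>0$. Therefore $\Phi-p\circ x$ has a zero in the open cube, which proves (ii). ∎

**REMARK.** Property (ii) places no bound on $p_1,\dots,p_{d-1}$. We may therefore compress the image of $\Theta$ in those coordinates as much as we wish. Property (i) will allow a mapping $p$ to avoid $\Theta$ at the price of an oscillation in the last coordinate.

## 4. Applications to Complementarity Problems

We begin with bounded zero sets and then pass to the general case.

Suppose that $g^{-1}(0)\subset B_R$, and let
$$U=\{x\mid g_i(x)>0\text{ for all }i\}.$$
For a component $V$ of $U$ we define
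$$\operatorname{ind}(V)=\deg(g,V\cap B_R,\varepsilon e),\qquad 0<2\varepsilon\|e\|<\min_{S_R}\|g\| .\tag{2}$$
On $\partial V$ some coordinate of $g$ vanishes, so this degree is defined. By homotopy invariance and excision it depends neither on $\varepsilon$ nor on $R$.

The sufficiency in the next theorem localizes the homotopy argument of [6]. The necessity follows the principle that extendability to a mapping without zeros is an exact test for solvability. That principle is used for robust zeros of equations in [2].

**THEOREM 4.** *Let $n\ge2$. A mapping $g\in\mathcal C$ with bounded zero set is admissible if and only if $\operatorname{ind}(V)\ne0$ for some component $V$ of $U$.*

*Proof.* Suppose that $(f,g)$ has neither a solution nor an exceptional family. Take $R$ so large that $g^{-1}(0)\subset B_R$ and $S_R$ contains no exceptional element. For a component $V$ put $\Omega=V\cap B_R$ and
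$$H_t=(1-t)(f\wedge g)+tg,\qquad0\le t\le1.$$
At each point of $\partial V$ some coordinate of $H_t$ is nonpositive, so $H_t\ne\varepsilon e$ there.

On $S_R\cap\bar V$ the homotopy has no zero. Indeed, a zero of $H_0$ is a solution, and a zero of $H_1$ is a zero of $g$. For $0<t<1$, a zero of $H_t$ in $\bar V$ satisfies (1) with $\mu=t/(1-t)$.

By compactness, for small $\varepsilon$ the homotopy omits $\varepsilon e$ on $\partial\Omega$, and $H_0$ omits $\varepsilon e$ on $\bar\Omega$. Hence $\operatorname{ind}(V)=\deg(H_0,\Omega,\varepsilon e)=0$.

Conversely, suppose that all indices vanish, and fix $R,\varepsilon$ as in (2). Put $\eta=\varepsilon$ on $\bar B_R$ and $\eta=\min\{\varepsilon,\|g\|/(2\|e\|)\}$ outside $\bar B_R$. This function is continuous and positive.

The zeros of $h=g-\eta e$ form a compact subset of $U\cap B_R$. They lie in finitely many components $V_1,\dots,V_s$. Choose bounded connected open sets $\Omega_i$ with smooth boundary such that $\bar\Omega_i\subset V_i$ and $\Omega_i$ contains all zeros of $h$ in $V_i$. By excision,
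$$\deg(h,\Omega_i,0)=\deg(g,\Omega_i\cap B_R,\varepsilon e)=\operatorname{ind}(V_i)=0.\tag{3}$$
Theorem 1 gives $f\in\mathcal C$ without zeros and equal to $h$ outside $\bigcup\Omega_i$.

There is no solution in $U$, since $f\ne0$. At any other point with $g\ge0$ some $g_i$ vanishes, and there $f_i=-\eta<0$. Thus $ICP(f,g)$ has no solution.

Outside $B_R\cup\bigcup\Omega_i$, relation (1) reads $(\eta e-g)^+=\mu g$. It forces $g=\eta e/(1+\mu)$, which contradicts $\|g\|\ge2\eta\|e\|$. Hence there is no exceptional family. ∎

**REMARK.** The sum of the indices is $\deg(g,B_R,0)$, so Theorem 4 contains [6, Theorem 7]. It also covers mappings of degree zero, such as $g(x)=(x_1^2,\dots,x_n^2)$.

The next theorem keeps the uniqueness of the zero assumed in [6] and drops only the local homeomorphism.

**THEOREM 5.** *It is PSPACE-hard to decide whether $g$ is admissible, when $n$ is part of the input and $g$ is given by a formula built from integer linear forms, sums, maxima and minima. This holds even for mappings with $g^{-1}(0)=\{0\}$.*

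*Proof.* The following problem is PSPACE-complete [3]. Given a Boolean formula in conjunctive normal form and two satisfying assignments $s\ne t$ in $\{-1,1\}^n$, decide whether they are joined by a sequence of satisfying assignments changing one variable at a time.

We may assume that there is at least one clause, that no clause contains a variable together with its negation, and that $s_1=1$, $t_1=-1$. Read the literals as the functions $\pm x_i$. Let $c(x)$ be the minimum, over the clauses, of the maximum of their literals.

We claim that $s$ and $t$ are joined if and only if they lie in one component of $\{c>0\}$. If two satisfying assignments differ only in $x_i$, every clause has a true literal not involving $x_i$. Thus $c>0$ on the segment between them. Conversely, if $c(x)>0$, the sign vectors agreeing with the nonzero coordinates of $x$ form a subcube of satisfying assignments. Nearby points give subcubes of this one. So the corresponding class of joined assignments is locally constant on $\{c>0\}$, and the claim follows.

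Put
$$L(x)=x-x_1e+x_1^+s+x_1^-t,\qquad g(x)=x+\big(c(L(x))-\min_jx_j\big)e .$$
The mapping $L$ preserves $x_1$ and adds a function of $x_1$ to each other coordinate. It is therefore a homeomorphism, and $L(e)=s$, $L(-e)=t$. Since $\min_ig_i=c\circ L$, the set $U$ is the cone $L^{-1}(\{c>0\})$.

We have $g(x)\in\mathbf Re$ only for $x\in\mathbf Re$, and $g(\lambda e)=|\lambda|e$. Hence $g^{-1}(0)=\{0\}$ and $g^{-1}(\varepsilon e)=\{\pm\varepsilon e\}$.

In the coordinates $x=x'+\lambda e$, with $x'\perp e$, the mapping has the form $(x',\psi(x',\lambda))$. The homotopy $(x',\psi(\tau x',\lambda))$, $0\le\tau\le1$, shows that the local degrees at $\pm\varepsilon e$ are $\pm1$. By Theorem 4, $g$ is admissible exactly when $s$ and $t$ are not joined. The formula for $g$ is computable in polynomial time, and PSPACE is closed under complements. ∎

We come to the main result.

**THEOREM 6.** *Let $n\ge3$ and let $Z\subset\mathbf R^n$ be closed.*

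*(a) If $\partial Z$ is bounded, then $\mathcal A\cap\mathcal C_Z$ is closed in $\mathcal C_Z$.*

*(b) If $\partial Z$ is unbounded, then $\mathcal A\cap\mathcal C_Z$ is complete coanalytic. More precisely, there is a Borel mapping $P\mapsto g_P$ from $\mathcal K$ to $\mathcal C_Z$ such that each $g_P$ is of class $C^\infty$, takes its values in $\mathbf R^n_+$, and satisfies*
$$g_P\text{ is admissible}\iff P\subset\mathbf Q.\tag{4}$$

*Proof of (a).* The exterior of a ball is connected, so either $Z$ or its complement is bounded. In the second case $f=-e$ shows that no $g\in\mathcal C_Z$ is admissible.

Let $Z\subset B_R$, and suppose that $g\in\mathcal C_Z$ is not admissible. By Theorem 4 all its indices vanish. Take $\varepsilon$ and $\Omega_i$ as in the proof of that theorem. Every $g'\in\mathcal C_Z$ sufficiently close to $g$ on $\bar B_R\cup\bigcup\bar\Omega_i$ has the following properties:

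* the inequality in (2) holds for $g'$;
* all coordinates of $g'$ are positive on each $\bar\Omega_i$;
* the solutions of $g'=\varepsilon e$ in $\bar B_R$ lie in $\bigcup\Omega_i$;
* $\deg(g',\Omega_i\cap B_R,\varepsilon e)=0$ for each $i$, by (3).

The sets $\Omega_i$ are disjoint and connected, so every index of $g'$ is a sum of some of these degrees. By Theorem 4, $g'$ is not admissible.

*Proof of (b).* By Proposition 1 and Theorem 2, it suffices to construct the mappings $g_P$.

**Step 1: the directions.** Identify the hyperplane $\langle e,y\rangle=1$ affinely with $\mathbf R^d$, so that the interior of $\Delta$ contains $3B^d$. Identify $[0,1]$ with the segment $\Lambda=[0,1]\times\{0\}\subset\mathbf R^d$. Since $d\ge2$, we have $b\notin\Lambda$, and $\operatorname{int}\Delta\setminus\Lambda$ is connected. The formulas for $\theta_P$ and $p$ below are written in this chart. When we form $g_P$ and $f$, points of $\Delta$ are again regarded as vectors of $\mathbf R^n$.

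Let $\mathcal D$ be the countable family of simplices $\{y\in\Delta\mid y\ge r\}$, where $r\in\mathbf R^n_+$ is rational and $\langle e,r\rangle<1$. Every point of $\Delta$ has arbitrarily small neighborhoods, relative to $\Delta$, which belong to $\mathcal D$.

For $D\in\mathcal D$ choose a smooth mapping
$$\theta_D:\mathbf R^n\to D\cup(\Delta\setminus\Lambda),\qquad\theta_D=h_D\text{ on }\bar B_1,\qquad\theta_D=b\text{ outside }B_3 .$$
To obtain it, use a cutoff on $B_2\setminus B_1$ to contract $h_D$ inside $D$ to an interior point of $D$ not in $\Lambda$. On $B_3\setminus B_2$ follow a smooth path in $\operatorname{int}\Delta\setminus\Lambda$ from that point to $b$, stationary near its ends.

Enumerate the rational points of $\Lambda$ as $q_1,q_2,\dots$. For $k,i\ge1$ put
$$L_{ki}(y)=\frac1k\Big(\frac{y_1}{i},\dots,\frac{y_{d-1}}{i},\,y_d\Big),\qquad T_{ki}(y)=q_k+L_{ki}(y).$$
Then $\|L_{ki}\|=1/k$ and $T_{ki}(B^d)\subset\Delta$. Moreover,
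$$T_{ki}(B^d)\cap\Lambda\subset\Big[q_k-\frac1{ki},\,q_k+\frac1{ki}\Big],\qquad T_{ki}(S^{d-1})\cap\Lambda\subset\mathbf Q.\tag{5}$$
The segment from $b$ to $T_{ki}(b)$ misses $\Lambda$, since its last coordinate is positive.

**Step 2: the spikes.** As $\partial Z$ is unbounded, there are points $y_j\notin Z$ with $\operatorname{dist}(y_j,Z)<1$ and $\|y_{j+1}\|>\|y_j\|+3$. Let $z_j\in Z$ be a point nearest to $y_j$. Let $O_j$ be the open ball with center $y_j$ and radius $\|y_j-z_j\|$. These balls miss $Z$, have disjoint closures and tend to infinity.

For each $j$ choose affine copies $G^{j,\nu}$, $\nu\ge1$, of the pyramid $G_2$, with apex $z_j$ and diameter at most $2^{-\nu}$. We require the sets $G^{j,\nu}\setminus\{z_j\}$ to be disjoint subsets of $O_j$. For this it suffices to take disjoint cubes of directions pointing from $z_j$ into $O_j$, and sufficiently small heights.

We call these pyramids *spikes*. The copy of $G_1$ in a spike is its *core*. A compact subset of $\mathbf R^n\setminus Z$ meets only finitely many spikes.

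For each $j$, label the spikes at $z_j$ bijectively by the symbols $(D,l)$, with $D\in\mathcal D$ and $l\ge1$, and the symbols $(k,i)$, with $k,i\ge1$.

**Step 3: the mapping $g_P$.** Given $P\in\mathcal K$, regarded as a subset of $\Lambda$, define $\theta_P:\mathbf R^n\setminus Z\to\Delta$ as follows.

* Outside the spikes, put $\theta_P=b$.
* In a spike labelled $(D,l)$, fix an affine copy of $\bar B_3$ in its interior. If $D\cap P=\emptyset$, let $\theta_P$ be the corresponding copy of $\theta_D$ on this spike. Otherwise put $\theta_P=b$ on it.
* In a spike labelled $(k,i)$, use the coordinates of $G_2$ and put
$$\theta_P=(1-\lambda)\,b+\lambda\,T_{ki}\circ\Theta .$$
Here $\lambda(\rho,w)\in[0,1]$ is a smooth cutoff, equal to $1$ when $\rho\le1$ and $\|w\|_\infty\le1$, and equal to $0$ when $\rho\ge3/2$ or $\|w\|_\infty\ge3/2$.

In the last case $\theta_P=T_{ki}\circ\Theta$ on the core. On the rest of the spike, its values lie on the segment from $b$ to $T_{ki}(b)$. The mapping $\theta_P$ is smooth on $\mathbf R^n\setminus Z$.

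Choose smooth functions $\beta_s\ge0$, $s\ge1$, with compact supports in $\mathbf R^n\setminus Z$, such that the sets $\{\beta_s>0\}$ cover $\mathbf R^n\setminus Z$. Each product $\beta_s\theta_P$ depends on $P$ only through finitely many conditions $D\cap P=\emptyset$, and these conditions are open in $\mathcal K$. We can therefore choose $c_s>0$, independent of $P$, such that the derivatives of $c_s\beta_s\theta_P$ of orders $0,\dots,s$ are bounded by $2^{-s}$. Put
$$g_P=\sum_{s\ge1}c_s\beta_s\theta_P .$$
This mapping is of class $C^\infty$ on $\mathbf R^n$. It vanishes on $Z$ and is a positive multiple of $\theta_P$ elsewhere. The mapping $P\mapsto g_P$ is Borel, being a uniform limit of Borel mappings with finitely many values.

**Step 4: if $P\subset\mathbf Q$, then $g_P$ is admissible.** Suppose that $ICP(f,g_P)$ has no solution. We show that every $O_j$ contains an exceptional element. By (F1), $p_f$ is defined and continuous near $z_j$. Put $a=p_f(z_j)$.

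Suppose first that $a\notin P$. Choose $D\in\mathcal D$ which is a neighborhood of $a$ in $\Delta$ and misses $P$. For large $l$, the spike $(D,l)$ at $z_j$ is so small that $p_f$ maps it into $D$. Proposition 2 gives a point of $O_j$ at which $p_f=\theta_P$.

Suppose next that $a\in P$, so that $a=q_k$ for some $k$. For large $i$ we have $\|p_f-q_k\|<1/k$ on the spike $(k,i)$ at $z_j$. The mapping $T_{ki}^{-1}\circ p_f$ vanishes at the apex. Its last coordinate is $k\,(p_f)_d<1$, regardless of the compression factor $i$. Proposition 3(ii) gives a point of the core, other than the apex, at which $p_f=T_{ki}\circ\Theta=\theta_P$.

In both cases the point is exceptional by (F2). Since the balls $O_j$ tend to infinity, $(f,g_P)$ has an exceptional family.

**Step 5: if $P$ contains an irrational point $a$, then $g_P$ is not admissible.** Call a spike *critical* if it has a label $(k,i)$ with $a\in T_{ki}(B^d)$. Since $a\ne q_k$, relation (5) shows that for each $j$ and $k$ there are only finitely many critical spikes. Define
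$$p=\begin{cases}a+L_{ki}(\Theta-\Theta')&\text{on the core of a critical spike }(k,i),\text{ apex excluded},\\ a&\text{everywhere else in }\mathbf R^n.\end{cases}$$

By Proposition 3(i), each correction, extended by zero, is continuous on $\mathbf R^n$ and has norm at most $2/k$. The corrections have disjoint supports. For each $j$ and each $\delta>0$, only finitely many of those in $O_j$ have norm exceeding $\delta$. Their sum thus converges locally uniformly, so $p$ is continuous. Its values lie in $3B^d\subset\Delta$.

On a critical core, apex excluded,
$$\theta_P-p=T_{ki}(\Theta')-a\ne0,$$
by (5), because $\Theta'$ takes values in $S^{d-1}$ and $a$ is irrational.

At every other point of $\mathbf R^n\setminus Z$ we have $p=a$. There $\theta_P$ lies in $\Delta\setminus\Lambda$, or in a simplex $D$ disjoint from $P$, or in a set $T_{ki}(B^d)$ not containing $a$. Hence $p\ne\theta_P$ throughout $\mathbf R^n\setminus Z$.

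By (F2) and (F3), the couple $(-p,g_P)$ has no solution and no exceptional element at all. This proves (4). ∎

**COROLLARY.** *Let $n\ge3$, and let $Z$ be closed with unbounded boundary, for example $Z=\{e,2e,3e,\dots\}$. For every analytic set $\mathcal H\subset\mathcal C$ consisting of admissible mappings, there is an admissible $C^\infty$ mapping with zero set $Z$ which does not belong to $\mathcal H$.*

*Proof.* The set $\{P\mid g_P\in\mathcal H\}$ is analytic. By (4) it is contained in $\{P\mid P\subset\mathbf Q\}$, which is not analytic. The inclusion is therefore strict. ∎

**REMARK.** Any hypothesis asking for an auxiliary object in a Polish space, subject to a Borel condition, defines an analytic set $\mathcal H$. Note also that $g_P\ge0$, so $\deg(g_P,\Omega,0)=0$ for every $\Omega$ on which this degree is defined.

Proposition 3 is not available in the plane. There we use uncountable zero sets instead.

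**THEOREM 7.** *For $n=2$ the set $\mathcal A$ is also complete coanalytic. Thus $\mathcal A$ is Borel if and only if $n=1$.*

*Proof.* Identify $\Delta$ with $[0,1]$. By an interval we mean a nondegenerate closed subinterval with rational endpoints, and interiors are taken relative to $[0,1]$. Let $C$ be the ternary Cantor set on the first axis of $\mathbf R^2$.

Choose distinct points $c_m\in C$ and intervals $J_m$, with $|J_m|<1/3$ and $|J_m|\to0$, such that
$$\bigcup_{c_m\in N}\operatorname{int}J_m=[0,1]\quad\text{for every nonempty open }N\subset C.\tag{6}$$
To do so, at stage $s\ge1$ choose finitely many new points in each of the $2^s$ basic pieces of $C$. Assign to the points of each piece intervals of length less than $3^{-s}$ whose interiors cover $[0,1]$.

For $P\in\mathcal K$ put $P^*=\frac13P\cup\frac13(P+2)$. A *test* is a pair $(c_m,J)$, with $J$ an interval. It is *active* if $J=J_m$ or $J\cap P^*=\emptyset$. List the tests as $(c(\nu),J(\nu))$, $\nu\ge1$, each occurring infinitely often.

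Choose disjoint closed discs $E_\nu$ off the first axis, with $E_\nu$ contained in the $2^{-\nu}$-neighborhood of $c(\nu)$. Multiply an affine copy of $h_{J(\nu)}$ by a smooth nonnegative function supported in $E_\nu$ and positive on the copy of $\bar B_1$. Scale the product so that its derivatives of orders $0,\dots,\nu$ are bounded by $2^{-\nu}$.

Let $g_P$ be the sum of these products over the active tests, together with all their translates by $(3j,0)$, $j\in\mathbf Z$. As before, $g_P$ is smooth and $P\mapsto g_P$ is Borel. By Proposition 1 and Theorem 2, it remains to show that $g_P$ is admissible exactly when $P$ is countable.

Suppose that $(f,g_P)$ has neither a solution nor an exceptional family. After translating $f$ by a period, we may assume that no $E_\nu$ contains an exceptional element. By (F1), $p_f$ is continuous near $C$. Proposition 2 and (F2) give
$$p_f(c_m)\notin\operatorname{int}J\quad\text{for every active test }(c_m,J).$$
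The points $c_m$ are dense in $C$, so $p_f(C)\subset P^*$. By (6), $p_f$ is constant on no nonempty open subset of $C$. Hence the compact set $p_f(C)$ has no isolated point, and $P$ is uncountable.

Conversely, let $P$ be uncountable. Then $P^*$ contains a perfect set $P_0$ of diameter at least $2/3$. Choose open real intervals $I_m\supset J_m$ with $|I_m|<2|J_m|$. Put $F(c_m)=P_0\setminus I_m$, and $F(c)=P_0$ at the other points of $C$. These sets are closed and nonempty.

If an open set $O$ meets $P_0$, then $O\cap P_0$ has positive diameter and is contained in only finitely many $I_m$. Thus $\{c\mid F(c)\cap O\ne\emptyset\}$ is cofinite in $C$, and so is open. Theorem 3 gives a continuous selection $p:C\to P_0$. It satisfies $p(c_m)\notin J$ for every active test $(c_m,J)$.

Extend $p$ by the constant $p(c(\nu))$ on $E_\nu$. The extension is continuous on the compact set $C\cup\bigcup E_\nu$, by the position of the discs. Repeat it on the translates, and extend it to $p:\mathbf R^2\to\Delta$ by Tietze's theorem. By (F2) and (F3), $(-p,g_P)$ has no solution and no exceptional element.

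The last assertion follows from this, from Theorem 6 and from the Example of Section 3. ∎

**REMARK.** For the order complementarity equation $f_1\wedge\dots\wedge f_m=0$ in $\mathbf R^n$, with $m\ge2$, the alternative of [6, Theorem 10] concerns the couple $(f_2\wedge\dots\wedge f_m,\,f_1)$. Its first member ranges over all of $\mathcal C$. Hence Theorems 4–7 also describe how far the hypothesis on $f_1$ can be weakened.

**OPEN PROBLEMS.**

(1) The mappings $g_P$ vanish to infinite order at their zeros. Is admissibility a Borel property among real analytic mappings?

(2) For which closed sets $Z\subset\mathbf R^2$ is $\mathcal A\cap\mathcal C_Z$ Borel?

## Conclusions

For $n\ge3$, the zero set of $g$ determines whether the alternative for the implicit problem on $\mathbf R^n_+$ has an exact Borel hypothesis. If the zero set is bounded, the topological degree supplies one. If its complement is bounded, no mapping is admissible. For every other zero set there is no such hypothesis, and every analytic sufficient condition leaves out smooth mappings for which the alternative holds.
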